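# On the Worst-Case Cost of Scheduling in Model-based Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyna-style algorithms train on a mixture of real and model-generated transitions, and the share of real data often changes during training. The return bound that Lai et al. use to motivate such schedules covers only a fixed ratio. In this paper, we determine the worst-case loss caused by model error under an arbitrary schedule of the real ratio and of model retraining. We keep their deterministic dynamics, Lipschitz value functions and half-normal model errors, and we take the large-sample limit with an averaging fit that has no inherent Bellman error. The loss is governed by a discounted total variation of the schedule. Our formula is exact when the last iteration uses only real data, and tight within a factor $1-1/A$ otherwise, where $A$ is the number of actions. With a fixed model, constant and increasing ratios have worst-case loss linear in the horizon. An oscillating ratio can have quadratic loss, which is worse than using no real data at all. For general function classes, we show that the quadratic horizon factor in the bound of Lai et al. is necessary even at a constant ratio.

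## 1 Introduction

Dyna-style model-based reinforcement learning [14, 7] improves a policy with transitions from both the environment and a learned model. The fraction taken from the environment is called the real ratio $\beta$. Lai et al. [9] analyze it through $\beta$-mixture fitted value iteration (FVI) and recommend raising it gradually. Their method, AutoMBPO, trains a hyper-controller that moves $\beta$ up or down during a run and decides when to retrain the model.

Their bound leaves two questions open. Firstly, its model-error term hides a factor $H^2$, where $H=1/(1-\gamma)$ is the horizon, and grows with the number of sampled states. No lower bound accompanies it. Secondly, it assumes one ratio and one model throughout the run, so it assigns no cost to the changes that a hyper-controller makes. Standard error propagation does allow such changes, but it sees only the size of each iteration's error. It therefore suggests that replacing model data by real data can only help.

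In this work, we answer both questions in the large-sample limit, under the smoothness and model-error assumptions of [9]. For averaging fits without inherent Bellman error, we give matching upper and lower bounds for every schedule. They show that each change of ratio or model has a cost of its own. A constant ratio loses order $H$, whereas alternating between two ratios at every iteration loses order $H^2$, as does retraining the model at every iteration. With one model and a fixed budget of real samples, a single switch from model data to real data is minimax optimal as the run grows long.

The averaging condition cannot simply be dropped. A four-dimensional class satisfying all the hypotheses of [9] loses order $H^2$ at a constant ratio. For least squares with bounded concentrability, this example determines the sharp large-sample order of their model-error term.

## 2 Related Work

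Real and synthetic data are mixed at a fixed ratio by Janner et al. [7] and according to an uncertainty estimate by Kalweit and Boedecker [8]. Di Castro Shashua et al. [3] analyze learning from both simulated and real experience. Feng et al. [5] and Wagenmaker et al. [16] study how many real samples an inaccurate model can save. These works do not determine the loss of a given schedule.

Approximate value iteration with errors of size $\epsilon$ has asymptotic loss at most $2\gamma H^2\epsilon$ [1], with $L^p$ versions in [11, 12]. Farahmand et al. [4] emphasize that late errors matter most. Scherrer and Lesner [13] show that $H^2$ is tight, using a chain with costly self-loops from [1], and that non-stationary output policies avoid it. A recent preprint [2] relates the extra horizon factor to the drift between consecutive iterates and shows that sampling can supply the necessary errors.

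We borrow the self-loop from [1, 13], the Bellman-residual argument from Williams and Baird [17], and averaging fits from Gordon [6]. The bias of a maximum over noisy actions goes back to Thrun and Schwartz [15], and our extremal errors use the maximal dependence of Lai and Robbins [10].

Our work differs from the closest lower bound [13] in two aspects: (1) there an adversary chooses a new error at each iteration, while here each model is fixed and only the schedule varies; (2) we obtain the worst case of each individual schedule, which is not monotone in the sizes of the errors.

## 3 Preliminaries

### 3.1 Deterministic MDPs

The environment has a state space in $\mathbb R^d$, $A\ge2$ actions, deterministic dynamics $T$, a known bounded reward $r$, and a discount factor $\gamma\in(0,1)$. The Bellman operator is
$$BV(s)=\max_a\{r(s,a)+\gamma V(T(s,a))\},$$
and a policy attaining this maximum is greedy for $V$. We write $V^*$ for the optimal value and $V^\pi$ for the value of $\pi$. The *loss* of $\pi$ is $\|V^*-V^\pi\|_\infty$. We also write $\|f\|_+=\max\{0,\sup f\}$. The symbols $\asymp$ and $\gtrsim$ hide absolute constants only.

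### 3.2 Mixture Fitted Value Iteration

There are finitely many models, with error scales $\sigma_1,\sigma_2,\ldots>0$. At a state $s$, model $i$ draws a predicted successor $\hat s_a$ for each action $a$.

A *setting* $h=(\beta,i)$ specifies a real ratio and a model. Independently for each action, the successor $s'_a$ is $T(s,a)$ with probability $\beta$ and $\hat s_a$ otherwise. The regression target at $s$ is $\max_a\{r(s,a)+\gamma V(s'_a)\}$, and we denote its expectation by $B_hV(s)$. We write $\mathbf 1$ for any setting with $\beta=1$, so that $B_{\mathbf 1}=B$.

A *schedule* is a sequence $\mathbf h=(h_1,\ldots,h_K)$. A change of model index represents retraining. At each iteration, the algorithm of [9] draws $N$ fresh states from a distribution $\mu$ and fits their targets in a class $\mathcal F$. To isolate model error, we study the population iteration
$$V_k=\Pi B_{h_k}V_{k-1},\qquad k=1,\ldots,K,$$
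where $\Pi$ is the fitting map. The output $\pi_K$ is greedy for $V_K$.

**Assumption 1.** Under model $i$, each error $\|\hat s_a-T(s,a)\|_2$ is distributed as $\sigma_iZ$, where $Z$ is the absolute value of a standard normal variable.

**Assumption 2.** The functions $V_0,\ldots,V_K$ are bounded and $L$-Lipschitz.

**Assumption 3.** (Averaging fit) We have $\|\Pi f-\Pi g\|_+\le\|f-g\|_+$ for all bounded $f,g$, and $\Pi BV_k=BV_k$ for $0\le k\le K$.

The first two assumptions come from [9]. As there, the joint law of the errors across actions is unrestricted. The third is additional. It covers exact fitting, as well as least squares over a state aggregation class that is closed under $B$.

## 4 Analysis of Arbitrary Schedules

We begin with the effect of one change of setting at one state. A *gadget* consists of offsets $c\in\mathbb R^A$ and, for each model $i$, a random vector $\xi^i$ with $|\xi^i_a|\le\sigma_iZ^i_a$, where each $Z^i_a$ is distributed as $Z$. Its value is
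$$G(\beta,i)=\mathbb E\max_a\,(c_a+I_a\xi^i_a).$$
Here the $I_a$ are Bernoulli$(1-\beta)$ variables, independent of each other and of $(\xi^i,Z^i)$. Define the *switching cost*
$$D(h,h')=\sup_{\text{gadgets}}\,[G(h)-G(h')]\ \ge 0.$$

To evaluate it, let $\kappa=\mathbb EZ=\sqrt{2/\pi}$ and
$$\psi(x)=\int_0^\infty\min\{1,\,x\,\mathbb P(Z>t)\}\,dt.$$
Then $\psi(x)=\kappa x$ for $x\le1$, and $\psi(x)\asymp\sqrt{\log(ex)}$ for $x\ge1$.

**Lemma 4.1.** (Single Switch Cost)

(i) For one model, $D((\beta,i),(\beta',i))=\sigma_i\,d(\beta,\beta')$, where $d(\beta,\beta)=0$ and otherwise $\bar d/(2e)\le d\le\bar d$, with
$$\bar d(\beta,\beta')=\begin{cases}\dfrac{\beta'-\beta}{1-\beta}\;\psi\big(A(1-\beta)\big),&\beta<\beta',\\[2ex] \dfrac{\beta-\beta'}{\beta}\;\kappa\min\{1,A\beta\},&\beta>\beta'.\end{cases}$$
Moreover, $d(1,\beta)=\kappa(1-\beta)$ and $d(0,\beta)=\beta\psi(A)$.

(ii) If $h$ and $h'$ use different models, then $D(h,h')$ lies between the maximum and the sum of $D(h,\mathbf 1)$ and $D(\mathbf 1,h')$.

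*Proof.* See Appendix A.1. ∎

Now put $h_0=h_{K+1}=\mathbf 1$ and define
$$P=\sum_{k=1}^K\gamma^{K-k}D(\mathbf 1,h_k),\qquad W=\sum_{k=0}^K\gamma^{K-k}D(h_k,h_{k+1}),$$
$$\Lambda(\mathbf h)=\gamma^2L\,(P+HW).$$

**Theorem 4.1.** (Worst-Case Loss of a Schedule) Fix $A,\gamma,L$, the model scales and $K\ge1$.

(i) Under Assumptions 1–3, for every schedule and every bounded $\tilde V$, any policy greedy for $\tilde V$ has loss at most
$$\Lambda(\mathbf h)+2\gamma H\big(\gamma^K\|V_0-V^*\|_\infty+\|\tilde V-V_K\|_\infty\big).$$

(ii) For every $\eta>0$ there is a single instance, satisfying Assumptions 1–3 with $V_0=V^*$, on which every schedule has
$$\|V^*-V^{\pi_K}\|_\infty\ \ge\ \Lambda(\mathbf h)-\frac{\gamma^2LH}{A}D(h_K,\mathbf 1)-\eta\ \ge\ \Big(1-\frac1A\Big)\Lambda(\mathbf h)-\eta.$$
The instance has zero inherent Bellman error, finite pseudo-dimension and finite concentrability. For each fixed schedule, sampled least-squares FVI obeys the same lower bound with probability tending to one as $N\to\infty$.

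*Proof.* See Appendices A.2 and A.4. ∎

**Remark.** From $V_0=V^*$, the worst-case loss is thus exactly $\Lambda$ whenever $\beta_K=1$. The term $P$ measures how far a good state can be undervalued. The term $W$ is a directed, discounted total variation. It measures how far a value can fall in one further backup. A greedy policy can remain forever at a state whose value is about to fall, which explains the extra factor $H$.

Since one instance serves all schedules, part (ii) also applies to the schedule realized by any randomized, closed-loop or task-tuned controller of the population iteration. The state at which the loss occurs may depend on that schedule. The rewards in all our examples scale linearly with the model errors, so any prescribed reward bound is met when those errors are small enough.

The phenomenon does not depend on maximizing before averaging, or on using $T$ in the final greedy step. With one model of scale $\sigma$, consider the action-value iteration
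$$Q_k(s,a)=r(s,a)+\gamma\,\mathbb E\,V_{k-1}(s'_a),\qquad V_k=\max_aQ_k(\cdot,a).$$

**Theorem 4.2.** (Action-Value Version) Under Assumptions 1 and 2, with $V_0=V^*$ and $\beta_0=\beta_{K+1}=1$, the supremum over instances of the loss of $s\mapsto\arg\max_aQ_K(s,a)$ equals
$$\gamma L\sigma\kappa\Big(\sum_{k=1}^K\gamma^{K-k}(1-\beta_k)+H\sum_{k=0}^K\gamma^{K-k}|\beta_{k+1}-\beta_k|\Big).$$

*Proof.* See Appendix A.5. ∎

## 5 Consequences for Scheduling

### 5.1 Comparison of Schedules

**Corollary 5.1.** (Four Schedules) Let $\gamma\ge1/2$ and let all models have scale $\sigma$. Parts (a)–(c) use one model. In (c) and (d), let $\tau\le H$ be a positive integer and let $K\ge3H$.

(a) A constant ratio $\beta$ has
$$\Lambda=\gamma^2L\sigma H\big(\kappa(1-\beta)+d(\beta,1)\big)\asymp L\sigma H\,\psi\big(A(1-\beta)\big).$$

(b) Every nondecreasing schedule has $\Lambda\le\gamma^2L\sigma H(3\kappa+\psi(A)\ln A)$. The order $L\sigma H(\log A)^{3/2}$ is attained by $\beta_k=1-2^{1-k}$ with $K=\lfloor\log_2A\rfloor$, provided $\gamma^K\ge1/2$.

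(c) Alternating every $\tau$ iterations between $\beta>0$ and $\alpha\beta\le1$, where $\alpha>1$, gives
$$\Lambda\gtrsim L\sigma\,(1-1/\alpha)\min\{1,A\beta\}\,H^2/\tau.$$

(d) Keeping $\beta$ fixed and moving to a new model every $\tau$ iterations gives
$$\Lambda\asymp L\sigma\,\psi\big(A(1-\beta)\big)\,H^2/\tau.$$

*Proof.* See Appendix A.6. ∎

**Remark.** Under Assumption 3, part (a) improves the model-error term of [9] by a factor $H$, and (b) shows that increasing schedules keep this improvement. However, a gradual increase can be worse than $\beta\equiv0$ by a factor of order $\log A$.

Part (c) uses the multiplicative moves available to AutoMBPO, where $\alpha=1.2$. For $\tau=1$ and fixed $A,\alpha,\beta$, this schedule is worse than $\beta\equiv0$ by a factor of order $H$, although it uses more real data at every iteration. Part (d) is a worst case in which successive models share only their accuracy.

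### 5.2 The Best Schedule under a Budget

A schedule uses $NA\sum_k\beta_k$ real transitions in expectation. We therefore impose $\sum_k\beta_k\le R$ for an integer $0\le R<K$. The *single switch* uses $\beta=0$ for $K-R$ iterations and $\beta=1$ afterward.

**Theorem 5.1.** (Limit of Schedule Tuning) Consider one model of scale $\sigma$, under Assumptions 1–3 with $V_0=V^*$. On every instance, the single switch has loss at most
$$\Lambda_R=\gamma^{R+2}L\sigma H\,(\kappa+\psi(A)).$$
For every $\eta>0$ there is an instance with one fixed initial state from which every schedule within the budget loses at least $(1-\gamma^{K-R})\Lambda_R-\eta$.

*Proof.* See Appendix A.7. ∎

**Remark.** As $K-R\to\infty$, even a controller that knows the instance cannot improve the worst-case guarantee of the single switch. This does not contradict the trade-off in [9], which also varies $N$ and involves estimation error.

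### 5.3 General Function Classes

We finally return to the setting of [9, Theorem 4.1], with a constant ratio, one model, and no averaging condition. Let $C_{\rho,\mu}$ be the discounted-average concentrability coefficient of [12] for an initial distribution $\rho$. It is at most any uniform bound on the densities of future-state distributions with respect to $\mu$. For least squares and confidence $1-\delta$, the model-error term of [9] has order
$$H^2C_{\rho,\mu}^{1/2}L\sigma\;\Phi^{-1}\Big(1-\frac{\delta}{8KNA(1-\beta)}\Big),$$
where $\Phi$ is the standard normal distribution function.

**Theorem 5.2.** (Sharp Model-Error Term) Fix $\beta<1$.

(i) Suppose that Assumptions 1 and 2 hold, $\mathcal F$ is uniformly bounded, $V_0\in\mathcal F$, $B\mathcal F\subseteq\mathcal F$, and $\Pi$ returns a best $L^2(\mu)$ approximation in $\mathcal F$. Then
$$\limsup_{K\to\infty}\|V^*-V^{\pi_K}\|_{2,\rho}\le4\gamma^2H^2C_{\rho,\mu}^{1/2}L\sigma\,\psi\big(A(1-\beta)\big).$$

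(ii) For all $A,\gamma,L,\sigma$ there is such an instance, with pseudo-dimension at most $4$ and $C_{\rho,\mu}\le5$, on which
$$\|V^*-V^{\pi_K}\|_{2,\rho}\ge\frac{\gamma^3}{12}H^2L\sigma\,\psi\big(A(1-\beta)\big)$$
for every even $K$ with $\gamma^{K-1}<1/2$. For each such $K$, sampled least-squares FVI obeys this bound with probability tending to one as $N\to\infty$.

*Proof.* See Appendix A.8. ∎

## 6 Conclusion

For population mixture FVI with an averaging fit, we have determined the worst-case loss of every schedule within a factor $1-1/A$. The loss depends on how the ratio and the model change, and more real data can increase it by a factor of the horizon. Without averaging, the quadratic horizon factor in the bound of Lai et al. cannot be removed.

These results concern the last greedy policy of value iteration. They do not predict the behavior of actor-critic training on particular benchmarks. The corresponding formula for damped updates and multi-step rollouts remains open.

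## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

For (i), scale so that $\sigma_i=1$ and drop the model index. Put $q=1-\beta$ and $\bar F(t)=\mathbb P(Z>t)$. Call an action *imaginary* if $I_a=1$ and *real* otherwise.

**Upper bounds.** Couple the two ratios by thresholding the same independent uniform variables. Let $a^*$ be the first maximizing action at ratio $\beta$. The maximum can fall only if $a^*$ changes status.

Let $\beta<\beta'$. Given the errors and all statuses at $\beta$, an imaginary action becomes real with probability $(\beta'-\beta)/q$, and real actions stay real. If $a^*$ changes, the fall is at most $\max_aI_aZ_a$. A union bound on its tail gives $\mathbb E\max_aI_aZ_a\le\psi(Aq)$. Hence $d\le\bar d$.

Let $\beta>\beta'$. Now only real actions change, each with conditional probability $(\beta-\beta')/\beta$. Fix $a^\circ\in\arg\max_ac_a$. If $a^*$ is real, the old maximum is at most $c_{a^\circ}$, and the new one is at least $c_{a^\circ}-Z_{a^\circ}$. The event that some action is real is independent of $Z_{a^\circ}$ and has probability at most $\min\{1,A\beta\}$. Again $d\le\bar d$.

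**Lower bounds.** For $0<x\le1$ we have $\lfloor1/x\rfloor\ge1/(2x)$ and $(1-x)^{\lfloor1/x\rfloor-1}\ge1/e$, with the convention $0^0=1$.

For $\beta<\beta'$, let $n=\min\{A,\lfloor1/q\rfloor\}$. Draw $U$ uniformly from $[0,1)$ and set
$$U_a=(U+a/A)\bmod1,\quad Z_a=\bar F^{-1}(U_a),\quad \xi_a=Z_a\,\mathbb 1\{U_a<n/A\},\quad c=0.\tag{1}$$
The count $m(t)=\#\{a:\xi_a>t\}$ is at most $n$ and has mean $\min\{n,A\bar F(t)\}$. Therefore
$$G(\beta)-G(\beta')=\int_0^\infty\mathbb E\big[(\beta')^{m(t)}-\beta^{m(t)}\big]dt\ge(\beta'-\beta)\beta^{n-1}\int_0^\infty\min\{n,A\bar F(t)\}\,dt\ge\frac{\bar d}{2e}.$$
If $n=1$, this gadget has $G(x)=(1-x)\psi(A)$ for all $x\in[0,1]$. This gives $d(0,\beta')=\beta'\psi(A)$.

For $\beta>\beta'$, let $n=\min\{A,\lfloor1/\beta\rfloor\}$. Give $n$ actions offset $0$ and the common error $-\min\{Z,t\}$. Give the others offset $-t$ and error $0$. As $t\to\infty$,
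$$G(\beta)-G(\beta')\to\kappa\big[(1-\beta')^n-(1-\beta)^n\big]\ge\kappa n(1-\beta)^{n-1}(\beta-\beta')\ge\frac{\bar d}{2e}.$$
For $\beta=1$ the limit is $\kappa(1-\beta')=\bar d$.

**Different models.** Splitting $G(h)-G(h')$ at $G(\mathbf 1)$ gives the upper bound in (ii). Setting the errors of either model to zero gives the two lower bounds. ∎

### A.2 Proof of Theorem 4.1(i)

Let $V$ be $L$-Lipschitz and fix a state $s$. The choices
$$c_a=\frac{r(s,a)+\gamma V(T(s,a))}{\gamma L},\qquad \xi^i_a=\frac{V(\hat s_a)-V(T(s,a))}{L}$$
define a gadget with $B_hV(s)=\gamma LG(h)$. Hence
$$\|B_hV-B_{h'}V\|_+\le\gamma L\,D(h,h').\tag{2}$$
Also, $\|B_hf-B_hg\|_+\le\gamma\|f-g\|_+$ for all bounded $f,g$.

Put $V_{K+1}=BV_K=\Pi BV_K$ and $e_0=\|V_0-V^*\|_\infty$. Assumption 3 and (2) give, for $1\le k\le K$,
$$\|V^*-V_k\|_+\le\gamma\|V^*-V_{k-1}\|_++\gamma LD(\mathbf 1,h_k),$$
$$\|V_k-V_{k+1}\|_+\le\gamma\|V_{k-1}-V_k\|_++\gamma LD(h_k,h_{k+1}).$$
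They also give $\|V_0-V_1\|_+\le(1+\gamma)e_0+\gamma LD(\mathbf 1,h_1)$. Unrolling these recursions,
$$\|V^*-V_K\|_+\le\gamma LP+\gamma^Ke_0,\qquad\|V_K-BV_K\|_+\le\gamma LW+(1+\gamma)\gamma^Ke_0.\tag{3}$$

Let $\pi$ be greedy for $\tilde V$, and let $B^\pi$ be its evaluation operator. The identity
$$\tilde V-V^\pi=(\tilde V-B\tilde V)+(B^\pi\tilde V-B^\pi V^\pi)$$
gives $\|\tilde V-V^\pi\|_+\le H\|\tilde V-B\tilde V\|_+$. Consequently,
$$0\le V^*-V^\pi=(BV^*-B\tilde V)+(B^\pi\tilde V-B^\pi V^\pi)\le\gamma\|V^*-\tilde V\|_++\gamma H\|\tilde V-B\tilde V\|_+.$$
Replacing $\tilde V$ by $V_K$ in the last two norms costs at most $\|\tilde V-V_K\|_\infty$ and $(1+\gamma)\|\tilde V-V_K\|_\infty$, respectively. Now apply (3) and $1+(1+\gamma)H=2H$. ∎

### A.3 Realizing Gadgets in an MDP

Clipping errors to $[-t,t]$ changes $G$ by at most $A\max_i\mathbb E(\sigma_iZ-t)_+$, which tends to zero as $t\to\infty$. Shifting all offsets by a constant does not change differences of $G$. Up to an arbitrarily small error, we may therefore use bounded gadgets with $\max_ac_a=0$, so that $G(\mathbf 1)=0$.

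**Lemma A.1.** (Realization) Take a finite set of nodes with successors $\nu(x,a)$ and rewards $r_0(x,a)$. For each node and model, take gadget errors $\xi^{x,i}$ bounded by $t$. There is an instance that contains this deterministic MDP, satisfies Assumptions 1–3 with $V_0=V^*$, and has
$$V_k(x)=\mathbb E\max_a\big\{r_0(x,a)+\gamma V_{k-1}(\nu(x,a))+\gamma LI_a\xi_a^{x,i_k}\big\}$$
at every node, where $h_k=(\beta_k,i_k)$. Its inherent Bellman error is zero. Its pseudo-dimension, and $C_{\rho,\mu}$ for any $\rho$ supported on the nodes, are at most the number of nodes. For a fixed schedule, the sampled least-squares iterates converge in probability to $V_k$ as $N\to\infty$.

*Proof.* Put $M=H(\max|r_0|+Lt)$. Place the nodes on the real line at mutual distance at least $2(M+Lt)/L$. The states are pairs $(x,u)$ with $u\in\mathbb R^2$, and node $x$ is identified with $(x,0)$. Let $\phi(u)=L\max\{-t,\min\{u_1,t\}\}$ and define
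$$T((x,u),a)=(\nu(x,a),0),\qquad r((x,u),a)=r_0(x,a)+\phi(u).$$
Model $i$ predicts node $\nu(x,a)$ with second component
$$\Big(\xi_a^{x,i},\ \sqrt{(\sigma_iZ_a^{x,i})^2-(\xi_a^{x,i})^2}\Big).$$
Its error has norm exactly $\sigma_iZ^{x,i}_a$, which gives Assumption 1.

Let $\mathcal F=\{\theta(x)+\phi(u):\|\theta\|_\infty\le M\}$. Every member is $L$-Lipschitz by the spacing of the nodes. Targets at nodes have absolute value at most $\max|r_0|+\gamma(M+Lt)\le M$. Thus $\mathcal F$ is closed under every $B_h$ and contains $V^*$.

Let $\mu$ be uniform on the nodes. The least-squares fit to $f$ takes $\theta(x)$ to be $f(x,0)$ clipped to $[-M,M]$. This gives Assumption 3 and the recursion.

The class lies in a translate of a vector space with one dimension per node, and real trajectories stay on the nodes. These facts give the bounds on pseudo-dimension and concentrability. Finally, the sampled fit averages bounded targets at each node, and these targets are Lipschitz in $\theta$. The law of large numbers and induction on $k$ give convergence. ∎

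We say that $x$ *carries a gadget toward* $x'$ if the gadget's actions lead from $x$ to $x'$, with rewards $\gamma Lc_a$ and the gadget's errors. If $x$ has no other actions, then
$$V_k(x)=\gamma LG(h_k)+\gamma V_{k-1}(x').\tag{4}$$

We will twice use a *pessimistic node* $y^-$. It carries toward itself the gadget with $c=(0,-t,\ldots,-t)$, $\xi^i_1=-\min\{\sigma_iZ,t\}$, and all other errors zero. Then $V^*(y^-)=0$, and $V_K(y^-)\to-\gamma LP$ as $t\to\infty$, uniformly over schedules.

All greedy comparisons below are strict. By Lemma A.1, they therefore persist for sampled FVI with probability tending to one.

### A.4 Proof of Theorem 4.1(ii)

First fix a schedule. Put $W^-=W-D(h_K,\mathbf 1)/A$ and $\Lambda^-=\gamma^2L(P+HW^-)$.

**Gadgets.** For $0\le k<K$, choose a bounded gadget for which $G_k(h_k)-G_k(h_{k+1})$ is arbitrarily close to $D(h_k,h_{k+1})$.

For $k=K$ we must leave one action free. Any gadget with $\max_ac_a=0$ satisfies
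$$G(h_K)-G(\mathbf 1)\le\mathbb E\max_aI_a(\xi^{i_K}_a)_+.$$
Deleting a uniformly random action retains, in expectation, at least a fraction $1-1/A$ of the right side. Hence there are bounded gadgets on $A-1$ actions with $G_K(\mathbf 1)=0$ and with $G_K(h_K)$ at least $(1-1/A)D(h_K,\mathbf 1)$, up to an arbitrarily small error.

**Chain.** Let $x_{-1}$ be absorbing, with zero rewards and errors. For $0\le k\le K$, let $x_k$ carry gadget $k$ toward $x_{k-1}$. The free action at $x_K$ is a self-loop with zero gadget error. For $k<K$ we have $V^*(x_k)=0$, whatever reward this loop receives. Define
$$v_+=\gamma L\sum_{k=0}^K\gamma^{K-k}G_k(h_k),\qquad v_-=\gamma L\sum_{k=0}^K\gamma^{K-k}G_k(h_{k+1}).$$
Unroll (4), using $G_0(h_0)=G_K(h_{K+1})=0$. Since the loop can only increase the maximum at $x_K$,
$$V_K(x_K)\ge v_+,\qquad\gamma V_K(x_{K-1})=v_-.$$
By the choice of gadgets, $v_+-v_-$ is at least $\gamma LW^-$, up to an arbitrarily small error.

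Give the loop reward $v_--\gamma v_++\zeta$, where $\zeta>0$. In the greedy step at $x_K$, the loop scores at least $v_-+\zeta$, and every other action scores at most $v_-$. Thus $\pi_K$ loops forever, and
$$V^{\pi_K}(x_K)=v_+-H(v_+-v_-)+H\zeta.$$

**Initial node.** Add $y^-$ and a node $o$ with zero gadget errors. One action at $o$ leads to $y^-$ with reward $0$, so $V^*(o)\ge0$. The others lead to $x_K$ with reward $\gamma V_K(y^-)-\gamma v_++\zeta$. The greedy policy strictly prefers the latter. Hence
$$V^*(o)-V^{\pi_K}(o)\ge-\gamma V_K(y^-)+\gamma H(v_+-v_-)-H\zeta.$$
For sufficiently accurate gadgets and small $\zeta$, this is at least $\Lambda^--\eta/2$.

**All schedules at once.** Every gadget value is $A\kappa\sigma_i$-Lipschitz in $\beta$, by the coupling in A.1. So $\Lambda^-$ is continuous in the ratios. On the graph just built, $V_K$ is also continuous in the ratios. The two strict greedy choices therefore persist in a neighborhood of the schedule, and on a possibly smaller neighborhood the loss is at least $\Lambda^--\eta$.

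The set of schedules is a finite union of cubes, so finitely many such neighborhoods cover it. Apply Lemma A.1 to the disjoint union of their graphs. Finally, $W\ge D(h_K,\mathbf 1)$ gives $\Lambda^-\ge(1-1/A)\Lambda$. ∎

### A.5 Proof of Theorem 4.2

Put $b=\gamma L\sigma\kappa$ and $q_k=1-\beta_k$, and define
$$P'=\sum_{k=1}^K\gamma^{K-k}q_k,\qquad W_j=\sum_{k=0}^j\gamma^{j-k}|q_k-q_{k+1}|.$$
Then $W_K=q_K+\gamma W_{K-1}$.

**Upper bound.** On an $L$-Lipschitz function, the backups at ratios $\beta$ and $\beta'$ differ by at most $b|\beta-\beta'|$. The recursions of A.2 give $\|V^*-V_K\|_+\le bP'$ and $\|V_{K-1}-V_K\|_+\le bW_{K-1}$. For the output policy $\pi$,
$$V_K\le B^\pi V_{K-1}+bq_K\le B^\pi V_K+bW_K.$$
Thus $V_K-V^\pi\le HbW_K$, and the loss is at most $b(P'+HW_K)$.

**Lower bound.** Use the construction of Lemma A.1, whose class is also closed under the present backup. An error $\pm\sigma\min\{Z,t\}$ adds a bias $\pm b_tq_k$ to an action value at iteration $k$, where $b_t\to b$ as $t\to\infty$.

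Take a zero-reward chain $x_{K-1}\to\cdots\to x_0\to x_{-1}$, with $x_{-1}$ absorbing and unbiased. Give the forward actions at $x_k$ the bias sign of $q_k-q_{k+1}$. Let $v_+$ and $v_-$ be the forward action values at $x_{K-1}$ in iterations $K-1$ and $K$, with $v_+=0$ if $K=1$. Unrolling gives $v_+-v_-=b_tW_{K-1}$.

Make one action at $x_{K-1}$ a self-loop with positive bias and reward $v_--\gamma v_+-b_tq_K+\zeta$. Since $V_{K-1}(x_{K-1})\ge v_+$, the output policy chooses it.

At an initial node $o$, let one action lead to an absorbing node, with zero rewards and negative bias throughout. Its $Q_K$-value is $-b_tP'$, and it ensures $V^*(o)\ge0$. Let the other actions lead to $x_{K-1}$, with positive bias and reward $-b_tP'-b_tq_K-\gamma v_++\zeta$. These are strictly preferred. Summing the real rewards and using $1+\gamma H=H$ gives
$$V^\pi(o)=-b_t(P'+HW_K)+H\zeta.$$
Let $t\to\infty$ and $\zeta\to0$. ∎

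### A.6 Proof of Corollary 5.1

(a) We have $P=\sigma\kappa(1-\beta)H(1-\gamma^K)$ and $W=\sigma[\gamma^K\kappa(1-\beta)+d(\beta,1)]$. Substitute these into $\Lambda$, then use Lemma 4.1 and $\kappa(1-\beta)\le\psi(A(1-\beta))$.

(b) Put $q_k=1-\beta_k$. The function $\psi(x)/x$ is nonincreasing, so
$$d(\beta_k,\beta_{k+1})\le\int_{q_{k+1}}^{q_k}\frac{\psi(Aq)}{q}\,dq\qquad(1\le k\le K).$$
The sum of these terms is at most $\int_0^A\psi(x)\,dx/x\le\kappa+\psi(A)\ln A$. The term $k=0$ of $W$ is at most $\sigma\kappa$, and $P\le\sigma\kappa H$. This proves the upper bound. For the stated schedule, Lemma 4.1 gives
$$W\ge\frac{\sigma}{8e}\sum_{j=1}^K\psi(2^j)\gtrsim\sigma K^{3/2}.$$

(c) Since $\gamma\ge1/2$, we have $H\ge2$ and $\gamma^H\ge1/4$. Among the indices $K-\lceil2H\rceil\le k\le K-1$, at least $\lfloor H/\tau\rfloor\ge H/(2\tau)$ are downward switches. Each has weight $\gamma^{K-k}\ge\gamma^{3H}\ge1/64$. By Lemma 4.1, each costs at least $\sigma\kappa(1-1/\alpha)\min\{1,A\beta\}/(2e)$.

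(d) By Lemma 4.1, each change of model has cost of order $\sigma\psi(A(1-\beta))$. The counting in (c) gives the lower bound. The weights of the changes sum to at most $1/(1-\gamma^\tau)\le2H/\tau$. The remaining terms of $\Lambda$ are those in (a), which gives the upper bound. ∎

### A.7 Proof of Theorem 5.1

For the single switch, Lemma 4.1 gives
$$P=\sigma\kappa H(\gamma^R-\gamma^K),\qquad W=\sigma\big(\gamma^K\kappa+\gamma^R\psi(A)\big).$$
Hence $\Lambda=\Lambda_R$, and Theorem 4.1(i) applies.

For the lower bound, use $y^-$ and a node $y^+$ that carries gadget (1) toward itself, with $n=1$ and errors scaled by $\sigma$. Both nodes have optimal value $0$. Up to a clipping error that is uniformly small over schedules,
$$V_K(y^+)-V_K(y^-)=\gamma L\sigma(\kappa+\psi(A))\sum_{k=1}^K\gamma^{K-k}(1-\beta_k).$$
Under the budget, the sum is smallest when the last $R$ ratios equal one. It is then $H(\gamma^R-\gamma^K)$.

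Add an initial node with zero gadget errors. It can move to $y^-$ with reward $0$ or to $y^+$ with reward $-(1-\gamma^{K-R})\Lambda_R+\eta$. Once the clipping error is below $\eta$, every schedule within the budget strictly prefers $y^+$ and incurs the claimed loss. ∎

### A.8 Proof of Theorem 5.2

Write $\psi_\beta=\psi(A(1-\beta))$, and let $h$ be the constant setting.

**(i)** Since $BV_{k-1}\in\mathcal F$, the best-approximation property, (2) and Lemma 4.1 give
$$\|V_k-BV_{k-1}\|_{2,\mu}\le2\|B_hV_{k-1}-BV_{k-1}\|_\infty\le2\gamma L\sigma\psi_\beta.$$
We now use the propagation theorem of [11, 12]: for uniformly bounded iterates with $\|V_k-BV_{k-1}\|_{2,\mu}\le\epsilon$ for all $k$,
$$\limsup_K\|V^*-V^{\pi_K}\|_{2,\rho}\le2\gamma H^2C_{\rho,\mu}^{1/2}\,\epsilon.$$
This proves (i).

**(ii)** We let the fit itself produce an oscillation. Scale gadget (1) by $\sigma$ and clip it at a large level $t$. Since $2e<6$, we obtain errors $\xi\ge0$ with $c=0$ and
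$$g:=\gamma LG(h)\ge\gamma L\sigma\psi_\beta/6.$$
Use five nodes:

- The node $\bot$ is absorbing, with zero rewards and errors.
- The node $z$ carries toward $\bot$ the gadget used for $y^-$.
- The node $y_1$ carries $(0,\xi)$ toward $y_2$, and $y_2$ carries $(0,-\xi)$ toward $y_1$.
- The node $x$ has zero gadget errors. One action is a self-loop with reward $-\gamma^2gH/2$, and the others lead to $y_1$ with reward $0$.

Take the states, dynamics, model, $\phi$, $M$ and $\mu$ from Lemma A.1, but omit $\phi(u)$ from the reward. Let $\rho$ be the point mass at $x$. Put $\lambda=\gamma L(1-\beta)\,\mathbb E\min\{\sigma Z,t\}>0$ and
$$\mathcal F=\big\{(x',u)\mapsto\theta(x')+w\phi(u):\ \|\theta\|_\infty\le M,\ |w|\le1,\ \theta(\bot)=0,\ \theta(z)=\lambda w\big\}.$$
This is a bounded set of $L$-Lipschitz functions in a four-dimensional vector space, and $C_{\rho,\mu}\le5$. For $f\in\mathcal F$, the function $Bf$ does not depend on $u$, is bounded by $M$, and vanishes at $z$ and $\bot$. So $Bf\in\mathcal F$, with $w=0$.

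Start from $w_0=1$ and $\theta(x)=\theta(y_1)=\theta(y_2)=0$. The least-squares fit is unique and matches the mean targets at $x,y_1,y_2,z$. The mean target at $z$ is $-\lambda w_{k-1}$, so $w_k=(-1)^k$.

At odd iterations, model error therefore adds $g$ to the backup at $y_1$ and a nonpositive amount at $y_2$. At even iterations the roles are exchanged. For even $K$, unrolling around the two-cycle gives
$$V_{K-1}(y_1)=gH(1-\gamma^{K-1}),\qquad V_K(y_1)\le0.$$
Also $V_K(x)\ge\gamma V_{K-1}(y_1)$. If $\gamma^{K-1}<1/2$, the loop at $x$ has a strictly positive greedy score, while leaving has a nonpositive one. Since $V^*(x)=0$,
$$V^*(x)-V^{\pi_K}(x)=\frac{\gamma^2gH^2}{2}\ge\frac{\gamma^3}{12}H^2L\sigma\psi_\beta.$$

In the sampled algorithm, each free parameter is a clipped and rescaled average of bounded targets that are Lipschitz in the previous parameters. As in Lemma A.1, the iterates converge in probability for fixed $K$, so the strict greedy choice persists. ∎
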